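# Common time changes of many independent Brownian motions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $d$ independent Brownian motions, each run with its own stochastic clock, and ask how rough the resulting process can be when all its components coincide. The clocks are arbitrary non-decreasing processes and may anticipate. The largest attainable variation index is a constant $\gamma_d$. We prove that $\gamma_d=1+(\log\log d+O(\log\log\log d))/\log d$ as $d\to\infty$. This also gives the large-$d$ asymptotics of the growth exponent for the longest common subsequence of $d$ independent simple random walks.

**Contents.** 1. Introduction. 2. Common time changes. 3. Related models. 4. The critical exponent. 5. Asymptotics of the critical exponent. 6. Proof of the upper bound.

## 1. Introduction

Time change is a standard way of building stochastic models from a Brownian motion $W$. One observes $W$ at a random time $T(s)$, where the *stochastic clock* $T$ is non-decreasing. By a theorem of Monroe (1978), clocks formed by stopping times produce, in law, exactly the semimartingales.

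In several dimensions every component may have its own clock:
$$\vec X(s)=\bigl(W_1(T_1(s)),\dots,W_d(T_d(s))\bigr),\tag{1.1}$$
where $W_1,\dots,W_d$ are independent. Barndorff-Nielsen, Pedersen and Sato (2001) introduced this construction for subordinators. Panov and Sirotkin (2015) linked two such clocks by a Lévy copula and asked how the dependence between the clocks passes to the components. Their general definition of a clock requires monotonicity but no adaptedness. With this definition one can ask about complete dependence: *if the clocks make all components of (1.1) equal, how rough can the common path be?*

We measure roughness by $p$-variation. A standard supermultiplicativity argument gives a critical exponent $\gamma_d$, and our main result is that
$$\gamma_d-1\sim\frac{\log\log d}{\log d},\qquad d\to\infty .$$
Thus any finite number of independent Brownian motions share a path of variation index greater than one, and the index decreases very slowly as more of them are added.

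Sections 2 and 3 contain the definitions and a discussion of earlier work. The exponent is introduced in Section 4. In Section 5 we state the main theorem, give examples and prove the lower bound. The last section is devoted to the upper bound.

## 2. Common time changes

**Definition 2.1.** A *clock* is a non-decreasing process $T:[0,1]\to[0,\infty)$ with $T(0)=0$. A process $X$ is a *common time change* of independent standard Brownian motions $W_1,\dots,W_d$ if $X=W_i\circ T_i$ for some clocks $T_1,\dots,T_d$. The clocks may depend on the whole paths.

The $p$-variation of $X$ is $\sup\sum|X(s_k)-X(s_{k-1})|^p$, with the supremum over finite partitions.

A path *contains* a sequence $x_0,\dots,x_k$ if it takes these values at non-decreasing times. The *polygon* $X$ with these vertices is their linear interpolation with slopes $\pm1$. Its length is denoted by $\operatorname{len}X$. If a continuous path $W$ contains the vertices, first passage times give an increasing map $T$ with $X=W\circ T$, which we call an *embedding*. A *zigzag of mesh $h$* is a polygon with vertices in $h\mathbb Z$, viewed as a sequence of steps $\pm h$.

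**Definition 2.2.** The *$h$-skeleton* of a continuous path is the sequence of points of $h\mathbb Z$ that it visits, with immediate repetitions omitted. The times at which the successive terms are reached are the *skeleton times*. We write $k_j(X)$ for the number of steps in the $2^{-j}$-skeleton of $X$.

Note that
$$k_j(X)\ge k\quad\text{if $X$ has $k$ non-overlapping increments of size at least }2^{1-j}.\tag{2.1}$$
The letters $c,C$ denote positive absolute constants that may change from line to line.

## 3. Related models

The two usual choices of clocks give little.

1. If the clocks are independent of the Brownian motions, then $W_1(T_1(s))-W_2(T_2(s))$ is conditionally normal with variance $T_1(s)+T_2(s)$. The components coincide only if the clocks stand still.
2. If all clocks are equal and $d\ge3$, they must again stand still, because planar Brownian motion does not hit points. For $d=2$ one observes $W_1+W_2$ on the zero set of $W_1-W_2$. This is Spitzer's Cauchy process [12], whose variation index is one.

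The closest results known to us concern a single path. Angel, Balka and Peres [4] proved that the longest weakly increasing subsequence of an $n$-step simple random walk has length $n^{1/2+o(1)}$, and mean at least $c\sqrt n\log n$. The papers [3, 5] bound the dimension of sets on which a Brownian path is monotone or has finite variation. From [4] we borrow the decomposition into conditioned crossings and the idea of counting time intervals on many scales.

Common substructures of two independent Brownian trees are studied by recursive decompositions in [2, 7]. None of these works treats a growing number of paths.

## 4. The critical exponent

**Definition 4.1.** Start a Brownian motion at $a$ and stop it on hitting $b$. The part after its last visit to $a$ is a *crossing* from $a$ to $b$.

We use a standard consequence of excursion theory. Condition a Brownian motion, or a crossing with endpoints in $h\mathbb Z$, on its $h$-skeleton. Then the pieces between skeleton times are independent, and the piece for a step $y\to y'$ ends with a crossing from $y$ to $y'$.

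Take $d$ independent crossings from $0$ to $1$. Let $N_n$ be the largest number of steps in a zigzag of mesh $1/n$ from $0$ to $1$ contained in all of them. Put $a_n=\mathbb EN_n$.

**Theorem 4.2.** *The limit*
$$\gamma_d=\lim_{n\to\infty}\frac{\log a_n}{\log n}=\sup_{n\ge2}\frac{\log a_n}{\log n}$$
*exists. Moreover:*

1. *almost surely, every common time change has finite $p$-variation for all $p>\gamma_d$;*
2. *there is a continuous common time change which almost surely has infinite $p$-variation for all $p<\gamma_d$;*
3. *if $L_n$ is the length of the longest common subsequence of the positions of $d$ independent $n$-step simple random walks started at $0$, then $\log L_n/\log n\to\gamma_d/2$ in probability.*

*Proof.* The sequence $a_n$ is non-decreasing, and $n\le a_n\le Cn^2$. Given the $1/n$-skeletons, choose a longest common zigzag and match its steps, in order, with steps of each skeleton. Every matched step carries $d$ independent crossings, inside which we can repeat the construction. Hence $a_{nm}\ge a_na_m$, and Fekete's lemma gives the limit.

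Repetition with a fixed $n\ge2$ produces a Galton–Watson process with offspring $N_n\ge2$ of finite variance. Therefore
$$\liminf_{k\to\infty}N_{n^k}/a_n^k>0\quad\text{a.s.}\tag{4.1}$$

(1) By (2.1), every sequence contained in the $d$ crossings has $p$-variation at most $\sum_{j\ge1}2^{(2-j)p}N_{2^j}$. This has finite mean for $p>\gamma_d$.

Now stop each $W_i$ on leaving $(-R,R)$. Let $E$ be the event that all $W_i$ leave $(-2R,2R)$ at the top. It has probability $2^{-d}$, and conditional probability at least $4^{-d}$ given the stopped paths. So every non-negative functional $\Phi$ of the stopped paths satisfies
$$\mathbb E\Phi\le2^d\,\mathbb E[\Phi\mid E].\tag{4.2}$$
Given $E$, the stopped paths are distributed as parts of independent crossings from $-2R$ to $2R$. Letting $R\to\infty$ proves the claim.

(2) Put $c_k=1-2^{-k}$ and take positive $p_k\uparrow\gamma_d$ with $p_k<\gamma_d$. Between the hitting times of $c_k$ and $c_{k+1}$, each $W_i$ makes a crossing. By (4.1), these crossings share a zigzag from $c_k$ to $c_{k+1}$ with $p_k$-variation at least one. Run through this zigzag for $s\in[c_k,c_{k+1}]$, and set $X(1)=1$.

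(3) With high probability all walks reach level $n^{1/2-\varepsilon}$ by time $n$. Thus (4.1) gives the lower bound.

For the upper bound, realize the walks as the integer skeletons of the $W_i$. Stop them on leaving $(-R,R)$, where $R=\lceil n^{1/2+\varepsilon}\rceil$. With high probability none is stopped before time $n$. Choose a longest common subsequence of the stopped walks, of length $L'$.

If two consecutive terms both equal $x$, then all $W_i$ visit $x+\frac12$ between them with conditional probability at least $3^{-d}$. This gives a common zigzag of mesh $\frac12$ whose mean number of steps is at least $3^{-d}(\mathbb EL'-1)$. By (4.2), this mean is at most $2^da_{8R}\le2^d(8R)^{\gamma_d}$. Markov's inequality completes the proof. ∎

## 5. Asymptotics of the critical exponent

Write $\ell=\log d$, $\ell_2=\log\ell$ and $\ell_3=\log\ell_2$.

**Theorem 5.1.** *For all sufficiently large $d$,*
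$$1+\frac{\ell_2-3\ell_3}{\ell}\le\gamma_d\le1+\frac{\ell_2+7\ell_3}{\ell}.$$

**Examples.**

1. Since $\gamma_d$ is non-increasing in $d$, we have $\gamma_d>1$ for every $d$. As $g\downarrow0$, the largest number of independent Brownian motions that share a path of variation index at least $1+g$ is $\exp\{(1+o(1))\,g^{-1}\log(1/g)\}$.
2. The longest common subsequence of $d$ independent simple random walks has growth exponent $\frac12+(\frac12+o(1))\log\log d/\log d$. Here $n\to\infty$ first and then $d\to\infty$.

*Proof of the lower bound.* The idea is to propose the same small oscillations to all paths and to let each path refuse those it cannot perform.

After scaling, the skeleton of a crossing is a nearest-neighbour path $\omega$ from $0$ to $n$ that visits each endpoint once. Its probability is proportional to $2^{-\text{length}}$. Denote the edge $\{e-1,e\}$ by $e$. For $\mu\in\mathbb Z_+^n$, let $\pi(\mu)$ be the path that crosses edge $1$ exactly $2\mu_1+1$ times, then edge $2$ exactly $2\mu_2+1$ times, and so on.

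For a set of edges $D\supset\{1,n\}$, let $P_D$ be the law of $\omega$ given that each edge of $D$ is crossed once. Cutting $\omega$ at the steps across an edge $e\notin D$ gives
$$\omega=L_0H_0L_1H_1\cdots L_kH_k,$$
where the $L_j$ lie below the edge and the $H_j$ above it. For $k\ge1$ define
$$R_e\omega=L_0H_1L_1H_2\cdots L_{k-1}H_k .$$
We need three facts.

(a) *Under $P_D(\,\cdot\mid k\ge1)$, the path $R_e\omega$ has law $P_D$.* Both the weight and the constraints factorize over the pieces. So $k$ is geometric, and given $k$ the pieces are independent, with laws not depending on $k$. The loops $L_1,\dots,L_k$ are identically distributed, and so are $H_0,\dots,H_{k-1}$. The claim follows from the lack of memory of the geometric law.

(b) *If $R_e\omega$ contains $\pi(\mu)$, then $\omega$ contains $\pi(\mu+\mathbf 1_e)$.* Match the steps of $\pi(\mu)$ with steps of $R_e\omega$. Suppose that the first matched step across $e$ leaves $L_j$ and the last one enters $H_{j'}$. Then $j'\ge j+1+\mu_e$. The lower part of $\pi(\mu)$ is matched inside $L_0,\dots,L_j$, and the upper part inside $H_{j'},\dots,H_k$. Between $L_j$ and $H_{j'}$ the path $\omega$ crosses $e$ exactly $2(j'-j)+1\ge2\mu_e+3$ times.

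(c) If $a<e<b$ are the neighbours of $e$ in $D$, the gambler's ruin formula gives
$$P_D(k=0)=\frac{b-a+1}{(e-a+1)(b-e+1)}\le\frac2{\operatorname{dist}(e,D)+1}.$$

Give every edge an independent Poisson process of rate one, and start with $D_0=\{1,n\}$. When $e$ rings, add it to $D$ if the current path crosses it only once. Otherwise apply $R_e$ to the current path.

By (a), given the rings and the history of $D$, the current path has law $P_{D_t}$. Thus $D_t$ is a Markov chain with rates given by (c). By (b), the original path contains $\pi(\mu)$, where $\mu_e$ counts the applications of $R_e$. If $e\notin D_t$, then $\mu_e$ equals the number of rings of $e$.

Fix $e\in[n/4,3n/4]$ and $\delta\in(0,1)$. Put $\rho=\operatorname{dist}(e,D_t)$ and $\Phi=(\rho+1)^{\delta-1}$. An edge at distance $j<\rho$ from $e$ joins $D$ at rate at most $2/(\rho-j+1)$. We use the inequality $x^{\delta-1}-1\le x^{\delta-1}(1-x)$ with $x=(j+1)/(\rho+1)$. The drift of $\Phi$ is then at most
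$$\sum_{j=0}^{\rho-1}\frac{4\bigl((j+1)^{\delta-1}-(\rho+1)^{\delta-1}\bigr)}{\rho-j+1}\le\frac{4\Phi}{\rho+1}\sum_{j=1}^{\rho}\Bigl(\frac j{\rho+1}\Bigr)^{\delta-1}\le\frac{4\Phi}\delta .$$
Hence $\mathbb P(e\in D_t)\le\exp(4t/\delta)(n/4)^{\delta-1}$.

Take $\delta=1/\ell_2$, $t=\delta^2\ell$ and $n=\lceil d^{1+7\delta}\rceil$. Run the procedure on all $d$ paths with the same Poisson processes. The probability that $e$ belongs to one of the $d$ sets $D_t$ is at most $4d^{-2\delta+7\delta^2}=o(1)$.

So for large $d$ the minimum of $\mu_e$ over the $d$ paths has mean at least $t/4$. All the paths contain $\pi$ of these minima, and therefore $a_n\ge nt/5$. By Theorem 4.2,
$$\gamma_d\ge1+\frac{\log(t/5)}{\log n}=1+\frac{\ell_2-2\ell_3-O(1)}{\ell}.\qquad∎$$

**Remark 5.2.** Up to a shift of indices, the rates in (c) are those of Aldous's beta-splitting model with $\beta=-1$, see [1].

## 6. Proof of the upper bound

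The proof has three steps.

1. For one Brownian motion, we bound the fine oscillation of an embedded polygon in terms of its coarse oscillation.
2. We show that if nearly all pieces of a fixed zigzag can be embedded, then so can a coarser zigzag of almost the same length.
3. We coarsen a common zigzag repeatedly until it contradicts Step 1. The large number of Brownian motions pays for the choice of the zigzag.

### 6.1. Greedy readings

Let $f$ be a zigzag of mesh $h$. Its *greedy reading*, from a given time and position, is the process $z_t$ that increases by $h$ whenever $W$ hits the *target* $f(z_t)$. The reading ends when the last vertex is hit, and $z_t$ then stays at the last position. Readings of the same zigzag preserve their order.

Until the reading ends, $Y_t=z_t-|f(z_t)-W_t|$ is continuous and
$$dY_t=\sigma_t\,dW_t,\qquad\sigma_t=\operatorname{sgn}(f(z_t)-W_t).\tag{6.1}$$
Afterwards we set $\sigma_t=0$. Readings are discrete relatives of the skew Brownian flows of [8, 9], which suggested Lemma 6.2.

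We shall use the standard inequality
$$\mathbb P\bigl(\sup M\ge x,\ \langle M\rangle_\infty\le y\bigr)\le e^{-x^2/2y}\tag{6.2}$$
for continuous local martingales started at zero. A *box of level $j$* is an interval $[n4^{-j},(n+1)4^{-j})$.

### 6.2. Step 1. One Brownian motion

Let $\tau$ be the hitting time of $1$ by $W$.

**Lemma 6.1.** *Fix $g\in(0,1]$ and $p=1+g$. With probability tending to one as $A\to\infty$, the following holds for every $j\ge0$, every polygon $X$ from $0$ to $1$, and every embedding $T$ of $X$ in $W|_{[0,\tau]}$ with $T(0)=0$. If $k_{j'}(X)\le A2^{pj'}$ for all $0\le j'\le j$, then both $k_{j+4}(X)$ and the number of level-$j$ boxes met by the range of $T$ are at most $Cg^{-3}A2^{pj}$.*

*Proof.* Let $h=2^{-j}$. Let $y_0,\dots,y_k$ be the $h$-skeleton of $X$, and let $0=t_0<\dots<t_k=\tau$ be the images of its skeleton times under $T$.

Put $t_0'=0$. Starting at $t_n'$, record the alternating passages of $W$ between $y_n$ and $y_{n+1}$ that are completed by time $t_{n+1}$. Since $W(t_n)=y_n$ and $W(t_{n+1})=y_{n+1}$, the last passage ends at $y_{n+1}$, at a time $t'_{n+1}\in(t_n,t_{n+1}]$.

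The recorded passages form a zigzag $w_j$, with $n_j$ steps say. Its greedy reading consists of exactly these passages and ends at $\tau$. It has fewer than $k_j(X)$ places where two consecutive steps have the same direction.

Put $G(t)=X(\inf\{z:T(z)\ge t\})$. For $t\in(t_n,t_{n+1})$, the target of $w_j$ is one of $y_n,y_{n+1},y_{n+2}$, and $|G(t)-y_n|\le h$. So the target stays within $3h$ of $G$.

For any zigzag $w$ of mesh $h$ started at $0$, let $U(w)$ be the set of times during its reading at which $W$ is within $5h$ of the target. The preceding paragraph shows that:

- the signs $\sigma$ for $w_j$ and $w_{j+1}$ agree almost everywhere outside $U(w_j)$;
- the range of $T$ lies in $U(w_j)$;
- each step $x\to x'$ of the $h/16$-skeleton of $X$ gives a distinct $h/16$-skeleton time of $W$ in $U(w_j)$, namely the first visit to $x'$ after the embedded start of that step.

Let $\Gamma(w)$ be the number of intervals of length $h^2$ needed to cover $U(w)$, plus the number of $h/16$-skeleton times in $U(w)$. By the strong Markov property and scaling, $\Gamma(w)$ is bounded by a sum of i.i.d. variables, one for each step of $w$. Their law is fixed and has an exponential tail.

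Put $\varepsilon=c_0g^3$ and $K_j=A2^{pj}/\varepsilon$. There are at most $2^{K_j+1}$ zigzags from $0$ with at most $K_j$ steps. By Chernoff's bound, with probability tending to one,
$$\Gamma(w)\le CK_j\quad\text{for all such $w$ and all }j.\tag{6.3}$$
It remains to prove by induction that $n_j\le K_j$. For $j=0$ this holds with probability tending to one.

Suppose that $n_j\le K_j$ and $n:=n_{j+1}>K_{j+1}$, while the hypothesis holds up to level $j+1$. A zigzag is determined by its length, its first step and the places where consecutive steps agree. So there are at most $4n\exp\{2n\varepsilon\log(e/\varepsilon)\}$ possible pairs $(w_j,w_{j+1})$.

Fix such a pair, with signs $\sigma$ and $\sigma'$. By (6.1), the local martingale $M=\int(\sigma'-\sigma)\,dW$ has terminal value
$$h(n/2-n_j)\ge hn(1-2^{-g})/2\ge ghn/4 .$$
If the pair arises from an embedding and (6.3) holds, then $\langle M\rangle_\infty\le Ch^2n$. By (6.2), this has probability at most $e^{-cg^2n}$. For a small absolute $c_0$, the sum over all pairs, all $n>K_{j+1}$ and all $j$ tends to zero as $A\to\infty$. ∎

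### 6.3. Step 2. Passing to a coarser zigzag

**Lemma 6.2.** *Let $\eta,\varepsilon\in(0,1]$ and $\xi\ge1$. Let $f,\tilde f$ be zigzags of mesh at most $\eta$ on a common interval of length at most $4$. Suppose that both are within $4\eta$ of a function $\varphi$ of total variation at most $V$. Start their readings at the same stopping time, from fixed positions at distance $\lambda$. Then, with conditional probability at least $1-3e^{-\xi}$, until one reading ends,*
$$|z_t-\tilde z_t|\le\Lambda:=(1+\varepsilon)\lambda+C_1\varepsilon^{-1}\xi(V+\sqrt\eta),$$
*where $C_1$ is an absolute constant.*

*Proof.* Let $h$ be the mesh of $f$. Put
$$r(z)=8\eta+\operatorname{Var}(\varphi;[z-\Lambda,z+\Lambda]),\qquad R=V+8\eta .$$
While $|z_t-\tilde z_t|\le\Lambda$, the two signs can differ only if $|W_t-f(z_t)|\le r(z_t)$.

Start a Brownian motion at distance $x$ from a target. Let $\Theta$ be the time it spends within $r$ of the target before hitting it. For $ur\le1$,
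$$\mathbb Ee^{u^2\Theta/2}=\frac{\cos(u(r-x)^+)}{\cos(ur)}\le\min\{2,e^{2u^2xr}\}.$$
Apply this with $u=1/R$ to the successive targets. All but the first have $x=h$, and $\sum_zh\,r(z)\le C(\eta+\Lambda V)$. So, except with probability $e^{-\xi}$, the total time with $|W_t-f(z_t)|\le r(z_t)$ is at most
$$y=C(\eta+\Lambda V+\xi R^2).$$

Stop $Y-\tilde Y$ when a reading ends or $|z-\tilde z|$ exceeds $\Lambda$. On the event above its bracket is at most $4y$. By (6.2), it moves by less than $\sqrt{8\xi y}$, except with further probability $2e^{-\xi}$.

The quantities $z-\tilde z$ and $Y-\tilde Y$ differ by at most $R$. Hence, up to and including the stopping time,
$$|z-\tilde z|\le\lambda+2R+\sqrt{8\xi y}\le\lambda+\tfrac\varepsilon4\Lambda+C\varepsilon^{-1}\xi(V+\sqrt\eta).$$
This is less than $\Lambda$ if $C_1$ is large. ∎

We say that a zigzag *fails* in a time interval if it has positive length and is not contained in $W$ on that interval.

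The next lemma concerns the following setting. Let $m$ be a large integer, $q\ge1$ and $\eta=2^{-4m}$. Let $\eta'\le\eta$ be a power of two, and let $\xi\ge\log(1/\eta')$. Let $f_1,\dots,f_{2^m}$ be zigzags of mesh $\eta'$, each of length at most $2^{-m}$. Join them by monotone segments into a zigzag $F$, and assume that $\operatorname{len}F\le4$.

Let $\tilde F$ be a zigzag of mesh $\eta$ on $[0,\eta\lfloor\operatorname{len}F/\eta\rfloor]$. Assume that $F$ and $\tilde F$ are both within $4\eta$ of a function $\varphi$ of variation at most $V$. Put
$$\Delta=3q2^{-m}+C_2m^2\xi(V+2^{-m}).\tag{6.4}$$
Let $x$ be $\sum_c\operatorname{len}f_c-\Delta$, rounded down to $\eta\mathbb Z$. The *coarsening* $f$ is $\tilde F|_{[\eta,x]}$ if $x>\eta$, and the single point $\tilde F(0)$ otherwise. Let $y$ be its first vertex.

Call $[t,t']$ *irregular* if $f$ fails in it and at least one of the following holds:

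- **(A)** the set $\{u\in[t,t']:|W_u-y|\le2\}$ cannot be covered by $C_2\xi$ unit intervals;
- **(B)** there are times $t=t_0\le\dots\le t_{2^m}=t'$ with $|W(t_c)-y|\le2$, such that $f_c$ fails in $[t_{c-1},t_c]$ for fewer than $q$ values of $c$.

**Lemma 6.3.** *If the absolute constant $C_2$ and $m$ are large enough then, for every starting point of $W$, the probability that some irregular interval has $t\le1$ is at most $e^{-\xi}$.*

*Proof.* Assume $\operatorname{len}f>0$. Let $\tau^*$ be the end of the reading of $f$ started at time $1$. If $t\le1$ and $f$ fails in $[t,t']$, then $t'<\tau^*$.

Put $U=\{u\le\tau^*:|W_u-y|\le3\}$. By (6.1), from any stopping time $u\ge1$ in $U$, the reading ends within one unit of time with probability at least $c$. So the number of unit intervals needed to cover $U$ has a geometric tail. Thus (A) contributes at most $e^{-\xi}/2$. It also follows that the mean number of $\eta'$-skeleton times in $U$ is at most $C\eta'^{-2}$. Here we count $0$ as a skeleton time.

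Divide the domain of $F$ into $2^m$ pieces, each consisting of one $f_c$ and the segment after it. At every skeleton time in $U$, apply Lemma 6.2 with $7\xi$ in place of $\xi$ and $\varepsilon=1/m$ to:

- two copies of $F|_I$, for every dyadic union $I$ of pieces and every pair of starting positions;
- $F$ and $\tilde F$, from position $0$.

The mean number of applications is at most $C\eta'^{-5}\le Ce^{5\xi}$. So all their conclusions hold, except with probability $e^{-\xi}/2$. We show that they rule out (B).

Given times as in (B), round each down to a skeleton time. For every time interval, this leaves the sequence of visited lattice points unchanged or adds one term at its beginning. For a dyadic union $I$, read $F|_I$ during the corresponding rounded interval. Let $e(I)$ be the distance from the final position to the right end of $I$.

The connecting segments have total length at most $V+2^{m+3}\eta$. So the sum of $e$ over the single pieces is at most $q2^{-m}+V+2^{m+3}\eta$.

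Let $I$ have halves $I_1$ and $I_2$. When the reading of $I_2$ starts, the reading of $I$ is at most $e(I_1)$ behind it. Monotonicity and Lemma 6.2 give
$$e(I)\le e(I_2)+\Bigl(1+\frac1m\Bigr)e(I_1)+Cm\xi\bigl(\operatorname{Var}(\varphi;I)+\sqrt\eta\bigr).$$
Sum this over the $m$ dyadic levels, using $(1+1/m)^m\le3$ and $2^m\sqrt\eta=2^{-m}$. For the whole domain we obtain
$$e\le3q2^{-m}+Cm^2\xi(V+2^{-m}).$$

The comparison of $F$ with $\tilde F$ now shows, for large $C_2$, that the reading of $\tilde F$ passes position $x$. After its first step is dropped, $\tilde F|_{[0,x]}$ is contained in $W|_{[t,t']}$. So $f$ does not fail there. ∎

### 6.4. Step 3. Many Brownian motions

Put $g=(\ell_2+7\ell_3)/\ell$ and $p=1+g$, and let
$$m=\lceil\ell_2^2\rceil,\qquad S=\lceil5\ell/m\rceil,\qquad q=\Bigl\lfloor\frac{2^m}{20S}\Bigr\rfloor,\qquad r=\Bigl\lfloor\frac{\ell-6\ell/\ell_2}{\log2}\Bigr\rfloor .$$
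We fix a large $d$ and then let $A\to\infty$. The symbol $o(\cdot)$ refers to $d\to\infty$ and is uniform in all other parameters.

Let $\tau_i$ be the hitting time of $1$ by $W_i$. We work on the event that:

- $\tau_i<1$ for all $i$;
- the conclusion of Lemma 6.1, with $16A$ in place of $A$, holds for every $W_i$;
- $k_{r+Sm}(W_1|_{[0,\tau_1]})\le A$.

Its probability has a positive limit as $A\to\infty$.

Suppose that a polygon from $0$ to $1$ is contained in every $W_i|_{[0,\tau_i]}$ and has $k_J>A2^{pJ}$ for some $J$. Take the least such $J$, so that $J>r+Sm$. Let $v$ be the zigzag formed by the $2^{-J}$-skeleton of the polygon. Fix embeddings $T_i$ of $v$ in these paths, with $T_i(0)=0$.

**Blocks.** For $0\le s\le S$ put $\zeta_s=2^{-J+r+(S-s)m}$. Put $\eta_s=2^{-4m}\zeta_s$ for $s<S$, and $\eta_S=2^{-J}$. Let
$$n_0=\lfloor A2^{gJ}/\zeta_0\rfloor,\qquad Z=n_0\zeta_0 .$$
Then $A2^{gJ}/2\le Z\le\operatorname{len}v$. The *blocks of generation $s$* divide $[0,Z]$ into intervals of length $\zeta_s$. For $s<S$, each block has $2^m$ children. The choice of parameters gives
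$$A\eta_s^{-g}\le2Z\,2^{-g(r-3m)}\le CZ\ell^{-1}\ell_2^{-7}\qquad(s<S),\tag{6.5}$$
$$g^{-3}A\eta_0^{-g}\le2Z\ell^3\,2^{-gSm}=o(Z).\tag{6.6}$$

**Coarsening.** To every block $b$ of generation $s$ we attach a zigzag $f_b$ of mesh $\eta_s$ and length at most $\zeta_s$. It will lie within $3\eta_s$ of $v\circ\psi$, for some non-decreasing map $\psi$ into $b$. In generation $S$ take $f_b=v|_b$.

For $s<S$, join the zigzags of the children of $b$ into $F$. Then $\operatorname{len}F\le4\zeta_s$. By the intermediate value theorem, $F$ is within $3\eta_{s+1}$ of some $v\circ\psi$.

Construct $\tilde F$ of mesh $\eta_s$ by starting at a lattice point nearest to $F(0)$ and always stepping towards the value of $F$ at the end of the step. Since $F$ is $1$-Lipschitz, $|\tilde F-F|\le2\eta_s$.

Let $v_s$ be the step function that records the current term of the $\eta_s$-skeleton of $v$, and let $V_b$ be its variation on $b$. Both $F$ and $\tilde F$ are within $4\eta_s$ of $v_s\circ\psi$. After dividing space by $\zeta_s$ and time by $\zeta_s^2$, we are in the setting of Lemma 6.3, with
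$$\xi_s=m^2\quad(s<S-1),\qquad\xi_{S-1}=\ell .$$
Let $f_b$ be the resulting coarsening.

By the minimality of $J$, the sum of $V_b$ over generation $s$ is at most $A\eta_s^{-g}$. Also $\sum_s\xi_s\le Cm\ell$. By (6.4) and (6.5), the total length lost in all generations is at most
$$3q2^{-m}SZ+Cm^3\ell\,(\ell^{-1}\ell_2^{-7}+2^{-m})Z\le\bigl(\tfrac3{20}+o(1)\bigr)Z .$$
So the zigzags of generation $0$ have total length at least $Z/2$.

**Deficient blocks.** Fix $i$. Call a block $b=[z,z']$ *deficient* if $f_b$ fails for $W_i$ in $[T_i(z),T_i(z')]$. Call it *irregular* if this interval is irregular after scaling. No block of generation $S$ is deficient.

We claim that at least $B_0=\lceil n_0/4\rceil$ blocks of generation $0$ are deficient. Otherwise, join $0$, the zigzags of positive length from the non-deficient blocks, and $1$. This gives a zigzag $X'$ of mesh $\eta_0$ and length at least $Z/4$, contained in $W_i|_{[0,\tau_i]}$.

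The zigzag $X'$ lies within $3\eta_0$ of some $v\circ\psi$. By (2.1),
$$k_j(X')\le k_{j+2}(v)\le16A2^{pj}\qquad\text{whenever }2^{-j}\ge16\eta_0 .$$
Lemma 6.1 gives $\operatorname{len}X'\le Cg^{-3}A\eta_0^{-g}$. This contradicts (6.6) and proves the claim.

Put $B_{s+1}=q\lceil B_s/2\rceil$. Suppose that we have selected a set $\mathcal B_s$ of $B_s$ deficient blocks of generation $s$. If at least half of them are not irregular, choose $\lceil B_s/2\rceil$ of those. Since (B) is false for them, each has at least $q$ deficient children. Taking $q$ from each gives $\mathcal B_{s+1}$.

This selection cannot reach generation $S$. Therefore *for every $i$ there is an $s<S$ at which more than half of $\mathcal B_s$ is irregular*. We show that this is unlikely.

**Counting.** At this $s$, list the irregular blocks of $\mathcal B_s$ in order. With each block $[z,z']$, record the box of length $\zeta_s^2$ that contains $T_i(z)$. Boxes form a $4$-ary tree with root $[0,1)$. The recorded boxes span a subtree with at most $3mB_s$ vertices, for the following reasons.

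- By Lemma 6.1 and (6.6), at most $Cg^{-3}A\zeta_0^{-p}\le B_0$ vertices have length at least $\zeta_0^2$.
- For $s'<s$, at most $Cm^2B_{s'}$ vertices have length $\zeta_{s'}^2$. Indeed, (A) is false for the selected ancestors, and on each ancestor $b$ the path $v$ stays within $2\zeta_{s'}$ of the first vertex of $f_b$.
- There are $m$ levels per generation, the number of vertices is non-decreasing in the level, and $q\ge2^{m/2}$.

There are at most $16^{3mB_s}$ such subtrees. The sets $\mathcal B_0,\dots,\mathcal B_s$ can be chosen in at most $2^{n_0}\prod_{s'=1}^s(e2^m)^{B_{s'}}$ ways. The listed blocks, and their monotone assignment onto the leaves, can be chosen in at most $4^{B_s}$ ways. So, for given $J$ and $s$, the list belongs to a deterministic family of size at most $e^{CmB_s}$.

Now fix $J$, $s$ and the zigzags of generations $s$ and $s+1$. These data determine which intervals are irregular for each block. Fix also a list $(b_k,Q_k)_k$ from the family.

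Let $\theta_0=0$. Let $\theta_k$ be the infimum of the right ends of intervals that are irregular for $b_k$ and start in $Q_k$, not before $\theta_{k-1}$. These are stopping times of the usual augmented filtration. Lemma 6.3, applied at time $\max(\theta_{k-1},\min Q_k)$, gives
$$\mathbb P(\theta_k<\infty\mid\mathcal F_{\theta_{k-1}})\le e^{-m^2}.$$
If the list arises from an embedding, all its $\theta_k$ are finite. Let $E_{i,s}$ be the event that all $\theta_k$ are finite for $W_i$, for some list in the family. Then
$$\mathbb P(E_{i,s})\le e^{CmB_s-m^2B_s/2}\le e^{-B_s}.$$
For fixed data, these events are independent in $i$.

It remains to count the data. Each zigzag is described by its steps and by its starting point relative to that of the preceding block. This gives at most $\exp(CZ/\eta_{s+1})$ possibilities. We have
$$B_s\ge\frac Z{4\zeta_s}(80S)^{-S},\qquad\frac{\zeta_s}{\eta_{s+1}}\le2^{r+m},\qquad S\log(80S)\le\frac{5\ell}{\ell_2}+\ell_2 .$$
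The choice of $r$ therefore gives $CZ/\eta_{s+1}\le B_sd/(2S)$.

Every $i$ satisfies some $E_{i,s}$. So for some $s$, at least $d/S$ of the events $E_{i,s}$ occur. For given $J$, the probability that this happens for some $s$ and some data is at most
$$\sum_{s<S}2^d\exp\Bigl(\frac{B_sd}{2S}-\frac{B_sd}S\Bigr)\le S2^de^{-n_0}.$$
Since $n_0\ge A2^{gJ}-1$, the sum over $J$ tends to zero as $A\to\infty$.

**Conclusion.** For large $A$, with positive probability, every polygon from $0$ to $1$ contained in all the paths $W_i|_{[0,\tau_i]}$ satisfies $k_j\le A2^{pj}$ for all $j$. These paths end with independent crossings from $0$ to $1$. By (4.1), $a_n\le n^p$ whenever $n$ is a power of two. Hence $\gamma_d\le p$, which completes the proof of Theorem 5.1. ∎

### 6.5. Further research

Theorem 5.1 leaves open the second term of the expansion, as well as the value of $\gamma_d$ for any fixed $d\ge2$. It would also be interesting to know which laws can occur as common time changes. For instance, can a stable process of index slightly above one occur? If so, its pair of identical copies would realize the complete dependence Lévy copula in (1.1) with a margin rougher than the Cauchy process.
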